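\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Xt}{\widetilde{X}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Alt}{Alt}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{Reusing Physical Identifiers Under Correlated Noise: Equal-Key-Rate Regions and a Bound on Unlimited Reuse}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A hidden biometric or physical identifier is enrolled $J$ times from noisy measurements. Each key must individually stay secret from an eavesdropper who sees all helper data and nothing else. For finite memoryless sources, arbitrarily correlated noise, any fixed $J$, and a common key rate, all enrollments are shown to attain their single-enrollment key-leakage-storage regions at once, with privacy leakage counted per enrollment. Unlimited reuse behaves differently. If one code must remain secret for every $J$ and every noise correlation, and its error probability must decay faster than every inverse polynomial, then no strictly positive source distribution yields more than $\frac13\log_2 3\approx0.528$ key bits per symbol. This constant is best possible.
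\end{abstract}

\section{Introduction}\label{sec:intro}
A fingerprint or a physical unclonable function (PUF) can replace a stored key. An encoder measures the identifier and publishes \emph{helper data}, with which a decoder recovers the key from a second measurement \cite{AC,Maurer}. The trade-off among the key, privacy-leakage, and storage rates has been studied for visible sources \cite{IW,LHP}, for hidden sources \cite{GK}, and for hidden sources measured through a broadcast channel (BC), which models correlated noise \cite{GSK}.

One reason to limit privacy leakage is that an identifier cannot be replaced, so it will be enrolled again \cite{GK}. A small leakage rate does not make this safe. Each enrollment of a hidden source has new noise and produces new helper data, and the leakages accumulate. In Section~\ref{sec:example}, capacity-achieving random codes disclose the entire key after two or three enrollments. We ask whether this is a defect of those codes or a real limit.

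Boyen \cite{Boyen} identified the problem and obtained reusable constructions from group symmetry. Linear codes keep each key secret for any number of enrollments if the identifier satisfies a symmetry condition \cite{Kusters17,KGW}. Biased bits can be made reusable by debiasing, at a loss in rate \cite{Maes}. Without symmetry, the full key rate is known to be achievable for \emph{two} enrollments when all measurements pass through independent copies of one channel \cite{KGW}. Strong secrecy and bounds on storage and leakage for that case are given in \cite{Gunlu}. To our knowledge, the capacity for three or more enrollments of a general identifier was unknown. Related models with other requirements include jointly independent keys \cite{KW,Gunlu} and computational secrecy \cite{Canetti}.

We prove three results for finite memoryless sources and an eavesdropper without side information.
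\begin{enumerate}
\item For any fixed number of enrollments with a common key rate, keeping each key secret from all helper data costs nothing in key rate, storage, or per-enrollment privacy leakage. No symmetry or independence of the noise is needed. If the enrollments have the same marginal distribution, their number may grow as a small power of the blocklength.
\item We find the least \emph{joint} privacy leakage at the maximum key rate. Here the enrollments have the same marginal distribution, a nondegeneracy condition holds, and an enrollment measurement is less noisy than the decoder measurements.
\item Suppose one code must serve an unlimited number of arbitrarily correlated enrollments with superpolynomially small error probability. Then the supremum of its key rate over all strictly positive source distributions, on alphabets of any finite size, is exactly $\frac13\log_2 3$.
\end{enumerate}

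The first result uses a symmetry that every memoryless source has: its blocks are exchangeable. The encoder publishes its blocks in sorted order and hashes their original order into a key. Sketches built from permutations appear in \cite{Boyen,DORS}. Recovering the order of shuffled measurements was proposed for wireless key generation in \cite{Liu}, and the decoder's task is a form of database alignment \cite{Cullina,Shirani}. We show that this idea attains the whole rate region and survives reuse.

For the third result, we show that correlated enrollments reveal the encoder's measurement up to the symmetries of the encoder. We then prove an asymptotically sharp bound on permutation groups, related to results in \cite{KPS,KP}.

Section~\ref{sec:problem} defines the models. Sections~\ref{sec:regions} and~\ref{sec:unlimited} state the results, and Section~\ref{sec:example} evaluates them for binary identifiers. The proofs are in Sections~\ref{sec:proof1}--\ref{sec:groups}.

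\section{Problem Definitions}\label{sec:problem}
All alphabets are finite and logarithms are to base two. We write $[J]=\{1,\ldots,J\}$, $W_{\mathcal T}=(W_j)_{j\in\mathcal T}$, and $[t]^+=\max\{0,t\}$.

The hidden identifier $X^n$ is independent and identically distributed (i.i.d.) according to $P_X$. It is measured through a memoryless BC $P_{\Xt_1Y_1\cdots\Xt_JY_J|X}$ with $2J$ outputs. Let $P_j$ be the distribution of $(X,\Xt_j,Y_j)$.

In the \emph{generated-secret} (GS) model, encoder $j$ maps $\Xt_j^n$ to a key $S_j\in\mathcal S$ and helper data $W_j\in\mathcal W_j$. In the \emph{chosen-secret} (CS) model, it maps $(\Xt_j^n,S_j)$ to $W_j$, and the keys are uniform, mutually independent, and independent of the source and measurements. The encoders may use independent local randomness. Decoder $j$ computes $\hat S_j$ from $(W_j,Y_j^n)$ only.

\begin{definition}\label{def:ach}
A nonnegative tuple $(R_s,(R_{\ell,j},R_{w,j})_{j\in[J]})$ is \emph{achievable} if for every $\delta>0$ there are a blocklength $n$, encoders, and decoders with $\log|\mathcal S|\le n(R_s+\delta)$ such that, for all $j\in[J]$,
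\begin{alignat}{2}
&\Pr[S_j\ne\hat S_j]\le\delta &&\quad(\textit{reliability})\label{eq:rel}\\
&I(S_j;W_{[J]})\le\delta &&\quad(\textit{strong secrecy})\label{eq:sec}\\
&I(X^n;W_j)\le n(R_{\ell,j}+\delta) &&\quad(\textit{privacy})\label{eq:priv}\\
&H(S_j)\ge n(R_s-\delta) &&\quad(\textit{uniformity})\label{eq:unif}\\
&\log|\mathcal W_j|\le n(R_{w,j}+\delta) &&\quad(\textit{storage}).\label{eq:stor}
\end{alignat}
For $J=1$ and $P=P_{X\Xt Y}$, the sets of achievable triples are the key-leakage-storage regions $\mathcal C_{\rm gs}(P)$ and $\mathcal C_{\rm cs}(P)$ of \cite{GSK}.\hfill$\lozenge$
\end{definition}

Condition \eqref{eq:sec} is the multi-enrollment secrecy condition of \cite[Sec.~IV]{Gunlu}. It protects each key against all public data. It does not require the keys to be jointly independent given those data.

An \emph{extension} of $P$ is a distribution of $(X,(\Xt_j,Y_j)_{j\in[J]})$, for some finite $J$, such that $P_j=P$ for all $j$. A designer who has characterized one enrollment knows $P$, but may not know the extension.

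\begin{definition}\label{def:unl}
A rate $R_s$ is \emph{achievable with unlimited reuse} for $P$ if there is a sequence of GS or CS codes, each with one encoder and one decoder, such that $n\to\infty$, $\frac1n\log|\mathcal S|\to R_s$, the error probability $P_e$ tends to zero, and
\begin{equation}
\tfrac1n\inf H(S_1|W_{[J]})\to R_s .\label{eq:unl}
\end{equation}
The infimum is over all $J$ and all extensions of $P$, with the same code used in every enrollment. The error is \emph{negligible} if $n^cP_e\to0$ for every $c$. Let $C_\infty(P)$ be the supremum of the rates achievable with unlimited reuse and negligible error.\hfill$\lozenge$
\end{definition}

Definition~\ref{def:unl} asks only for weak secrecy and has no storage or privacy constraint. Upper bounds on $C_\infty$ therefore also hold under the stronger requirements.

\section{Rate Regions}\label{sec:regions}
\begin{theorem}[GS and CS Regions]\label{th:region}
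For every $J$ and every BC, a tuple $(R_s,(R_{\ell,j},R_{w,j})_{j\in[J]})$ is achievable in the GS model if and only if
\begin{equation}
(R_s,R_{\ell,j},R_{w,j})\in\mathcal C_{\rm gs}(P_j)\quad\text{for all }j\in[J].\label{eq:region}
\end{equation}
Moreover, fix $P$, a triple in $\mathcal C_{\rm gs}(P)$, and $\delta>0$. There are $\gamma>0$ and, for infinitely many $n$, a single code that satisfies \eqref{eq:rel}--\eqref{eq:stor} for all $J\le n^\gamma$ and all extensions of $P$. Its error probability and secrecy leakage are at most $2^{-n^\gamma}$. Both statements also hold for the CS model with $\mathcal C_{\rm cs}$.
\end{theorem}

The single-enrollment key capacity is $I(\Xt;Y)$ \cite{AC,Maurer}. This and \cite[Theorems 1--3]{GSK} give the following explicit form.

\begin{corollary}\label{cor:explicit}
For every $J$, the largest common key rate is $\min_jI(\Xt_j;Y_j)$. For any $U_j$ with $U_j-\Xt_j-(X,Y_j)$, the GS model achieves all tuples that satisfy, for every $j$,
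\begin{align*}
0\le R_s&\le I(U_j;Y_j),\\
R_{\ell,j}&\ge[I(U_j;X)-I(U_j;Y_j)]^+,\\
R_{w,j}&\ge I(U_j;\Xt_j)-I(U_j;Y_j).
\end{align*}
For the CS model the last bound is $R_{w,j}\ge I(U_j;\Xt_j)$. These tuples form the whole region if each $P_j$ is in one of the physically-degraded or less-noisy classes of \cite{GSK}.
\end{corollary}

Call $R_L$ an achievable \emph{joint} leakage rate if the codes in Definition~\ref{def:ach} can also satisfy $I(X^n;W_{[J]})\le n(R_L+\delta)$.

\begin{theorem}[Joint Privacy Leakage]\label{th:joint}
Fix $J$ and an extension of $P$. Suppose the distributions $P_{Y|\Xt}(\cdot|a)$ are distinct for distinct $a$, and $P_{\Xt_1|\Xt_j}$ is less noisy than $P_{Y_j|\Xt_j}$ for each $j\ge2$. In both models, the least joint leakage rate at $R_s=I(\Xt;Y)$ is
\begin{equation}
\big[I(X;\Xt_{[J]})-I(\Xt;Y)\big]^+.\label{eq:joint}
\end{equation}
It is attained with storage rate $H(\Xt|Y)$ in the GS model and $H(\Xt)$ in the CS model.
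\end{theorem}

The less-noisy condition means that $I(U;\Xt_1)\ge I(U;Y_j)$ for every input distribution $P_{U\Xt_j}$. It holds, for example, if the measurements are independent given $X$ and $P_{Y|X}$ is a degraded version of $P_{\Xt|X}$.

\section{Unlimited Reuse}\label{sec:unlimited}
Call $P$ \emph{strictly positive} if $P(x,a,y)>0$ for all $(x,a,y)$. Define the cutoff rate
\[
R_0=-\log\sum_y\Big(\sum_aP_{\Xt}(a)\sqrt{P_{Y|\Xt}(y|a)}\Big)^2 .
\]

\begin{theorem}[Unlimited Reuse]\label{th:unl}
\leavevmode
\begin{enumerate}
\item[(a)] If $P$ is strictly positive, then $C_\infty(P)\le\frac13\log3$.
\item[(b)] The supremum of $C_\infty(P)$ over strictly positive $P$ on finite alphabets equals $\frac13\log3$.
\item[(c)] For any $P$, each rate $0<R_s<R_0/2$ is achievable with unlimited reuse and $P_e\le n^{-c}$ for some $c>0$.
\end{enumerate}
The codes for (b) and (c) satisfy $I(S_j;W_{[J]})=0$ for every $J$ and every extension.
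\end{theorem}

By (a), the restriction on $J$ in the second part of Theorem~\ref{th:region} cannot be removed. Since $R_0$ is unbounded over strictly positive distributions, (c) shows that (a) needs negligible error.

\begin{remark}
We do not determine the regions for unequal key rates, the least joint leakage below capacity, or $C_\infty(P)$ for an individual $P$. The proof of (a) constructs correlated noise, so it gives no bound when the enrollments are known to be independent given $X^n$.
\end{remark}

\section{Example}\label{sec:example}
Consider independent binary symmetric measurement channels with the crossover probabilities used in \cite{GSK}: $p_{\rm e}=0.05$ at the encoders and $p_{\rm d}=0.15$ at the decoders. Let the identifier be biased, $X\sim\mathrm{Bern}(0.1)$. Then $I(\Xt;Y)\approx0.0934$ and $H(\Xt|Y)\approx0.4908$. The usual codes achieve capacity by binning $\Xt_j^n$ at a rate just above $H(\Xt|Y)$.

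With independent random binnings, two enrollments reveal both measurements and hence both keys. Indeed, $H(\Xt_1,\Xt_2)\approx0.9787<2H(\Xt|Y)$ and $H(\Xt_1|\Xt_2)\approx0.394$, so the Slepian--Wolf conditions hold.

With a common random parity-check matrix, three enrollments reveal the keys. The eavesdropper adds syndromes and decodes $D_j=\Xt_1\oplus\Xt_j$ for $j=2,3$, since $H(D_j)\approx0.4529$. She then decodes $\Xt_1^n$, since $H(\Xt_1|D_2,D_3)\approx0.4857$.

Theorem~\ref{th:region} retains the key rate $0.0934$ for every fixed $J$. By Theorem~\ref{th:joint}, the least joint leakage rates for $J=1,2,3$ are about $0.204$, $0.312$, and $0.350$, and they tend to $0.376$.

Now let $X$ be uniform and $p_{\rm e}=p_{\rm d}=0.05$, which is another case in \cite{GSK}. Every fixed $J$ permits the rate $I(\Xt;Y)\approx0.547$, whereas $C_\infty(P)<0.529$. Thus Theorem~\ref{th:unl}(a) is already restrictive for binary identifiers.

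\section{Proof of Theorem~\ref{th:region}}\label{sec:proof1}
Condition \eqref{eq:region} is necessary because $I(S_j;W_j)\le I(S_j;W_{[J]})$. For sufficiency, we first construct codes for encoders that observe a memoryless source $B_j$. We then take $B_j$ to be the output of a single-enrollment encoder.

\begin{lemma}\label{lem:sort}
Let $(X,(B_j,Y_j)_{j\in[J]})$ be a memoryless source, let $0<r<\min_jI(B_j;Y_j)$, and let $\eta>0$. There are $\gamma>0$ and codes for infinitely many $n$, determined by $r$, $\eta$, and the set of distributions $P_{B_jY_j}$, with the following properties for $J\le n^\gamma$.
\begin{enumerate}
\item The key rate tends to $r$. Both $\Pr[S_j\ne\hat S_j]$ and $\log|\mathcal S|-H(S_j|W_{[J]})$ are at most $2^{-n^\gamma}$.
\item The storage rate is at most $H(B_j)-r+\eta+o(1)$ in the GS model and $H(B_j)+\eta+o(1)$ in the CS model.
\item For each fixed $\mathcal T\subseteq[J]$,
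\begin{equation}
\tfrac1nI(X^n;W_{\mathcal T})\le[I(X;B_{\mathcal T})-r]^++o(1).\label{eq:leak}
\end{equation}
\end{enumerate}
Enrollments with the same $P_{B_jY_j}$ use the same code.
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:sort} for the GS Model}
We may assume $r+\eta<\min_jI(B_j;Y_j)$. Let $k$ be large and $m=\lceil2^{kr}\rceil$. A \emph{frame} consists of $m$ blocks of $k$ symbols. Denote its $i$-th blocks by $\bX_i$, $\bB_{j,i}$, and $\bY_{j,i}$. Information densities are written $\imath(v;w)=\log\frac{P(v,w)}{P(v)P(w)}$.

\emph{Sorting}: Encoder $j$ replaces each block of probability less than $2^{-k(H(B_j)+\eta)}$ by an erasure symbol. It sorts the blocks in a fixed order and breaks ties uniformly at random. Let $L_j$ be the sorted list, and let $\Pi_j(i)$ be the position of block $i$ in it.

Reordering the blocks of all enrollments by the same $\sigma\in\Sym(m)$ preserves their joint distribution. It leaves every list unchanged and replaces $\Pi_j$ by $\Pi_j\sigma$. Hence
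\begin{equation}
\Pi_j\text{ is uniform and independent of }L_{[J]}.\label{eq:indep}
\end{equation}

\emph{Reliability}: Omit the index $j$. The decoder estimates $\Pi(i)$ by the unique position $l$ such that $L(l)$ is not erased and $\imath(L(l);\bY_i)>\theta$, where $\theta=k(r+\eta)$. If there is no unique such position, it guesses. The estimate is correct unless one of the following occurs:
\begin{enumerate}
\item[(i)] $\bB_i$ is erased or $\imath(\bB_i;\bY_i)\le\theta$;
\item[(ii)] $\imath(\bB_{i'};\bY_i)>\theta$ for some $i'<i$;
\item[(iii)] $\imath(\bB_{i'};\bY_i)>\theta$ for some $i'>i$.
\end{enumerate}
The events (i) are independent over $i$ and have probability $2^{-\Omega(k)}$ by Hoeffding's inequality. For each fixed $\mathbf b$, Markov's inequality gives $\Pr[\imath(\mathbf b;\bY_i)>\theta]\le2^{-\theta}$. Thus (ii) has probability at most $m2^{-\theta}\le2^{1-k\eta}$ given all earlier blocks. The same holds for (iii) given all later blocks.

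Choose $\alpha\in(0,1/3)$ so that these bounds are at most $m^{-3\alpha}$ for large $k$, and put $u=\lceil m^{1-2\alpha}\rceil$. For each of the three types, the probability of $u$ or more events is at most
\[
\binom mu m^{-3\alpha u}\le(em^{-\alpha})^u\le2^{-u}.
\]
Regard $(\Pi(1),\ldots,\Pi(m))$ as a vector over a field of size between $m$ and $2m$. The encoder publishes its syndrome $\Sigma$ for a Reed--Solomon code with $6u$ check symbols. This corrects $3u$ errors, so the decoder recovers $\Pi$ except with probability $3\cdot2^{-u}$.

\emph{Secrecy}: For $J\le m^\alpha$ and large $k$, the tuple $\Sigma_{[J]}$ takes at most $(2m)^{6uJ}\le2^m$ values. Let $\Pi_j'$ be a conditionally independent copy of $\Pi_j$ given $V=(L_{[J]},\Sigma_{[J]})$. By \eqref{eq:indep}, $\Pr[\Pi_j=\Pi'_j]\le2^m/m!$.

Encoder $j$ draws and publishes a two-universal hash function $F_j$ with $\ell=\lfloor\log m!\rfloor-2m$ output bits. A Toeplitz matrix, described by $O(m\log m)$ bits, suffices. The key is $F_j(\Pi_j)$. As in \cite{BBCM}, bounding Shannon entropy by collision entropy gives
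\begin{align*}
H(F_j(\Pi_j)|F_{[J]},V)&\ge-\log\big(2^{-\ell}+2^m/m!\big)\\
&\ge\ell-2^{1-m}.
\end{align*}

Use $k$ frames with the same hash functions, so that $n=mk^2$. The helper data $W_j$ consist of $F_j$ and the lists and syndromes of all frames. The key rate $\ell/(mk)$ tends to $r$. The frames are independent given $F_{[J]}$, so $\log|\mathcal S|-H(S_j|W_{[J]})\le k2^{1-m}$. The error probability is at most $3k2^{-u}$. Since $n=m^{1+o(1)}$, property 1) holds for any $\gamma<\alpha$.

\emph{Storage Rate}: After erasure, a block takes at most $M=\lfloor2^{k(H(B_j)+\eta)}\rfloor+1\ge m$ values. The number of sorted lists is at most
\[
\binom{M+m-1}{m}\le(2eM/m)^m .
\]
The syndromes and the hash function have vanishing rate. This proves 2).

\emph{Privacy-leakage Rate}: Now write $\bB_i=(\bB_{j,i})_{j\in\mathcal T}$, and let $\mathcal M_t$ be the multiset $\{\bB_1,\ldots,\bB_t\}$. The lists $L_{\mathcal T}$ are functions of $\mathcal M_m$. The chain rule and the independence of the blocks give
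\begin{align*}
I(\bX_1^m;\mathcal M_m)&\le\sum_{t=1}^mI(\bX_t;\mathcal M_t,\bB_{t+1}^m,\bX_{t+1}^m)\\
&=\sum_{t=1}^mI(\bX_t;\mathcal M_t).
\end{align*}
Each term satisfies
\begin{align*}
I(\bX_t;\mathcal M_t)&\overset{(a)}=\mathbb E\log\Big(\frac1t\sum_{l=1}^t2^{\imath(\bB_l;\bX_t)}\Big)\\
&\overset{(b)}\le\mathbb E\log\big(1+2^{\imath(\bB_t;\bX_t)}/t\big)\\
&\le1+\log\frac mt+\mathbb E[\imath(\bB_t;\bX_t)-\log m]^+\\
&\overset{(c)}\le\log\frac mt+k[I(X;B_{\mathcal T})-r]^++O(\sqrt k).
\end{align*}
Here $(a)$ holds because, given $\mathcal M_t$, the block $\bB_t$ is a uniformly chosen member of it. Step $(b)$ is Jensen's inequality over $\bB_1^{t-1}$, since each summand with $l<t$ has conditional mean one. Step $(c)$ holds because the information density has variance $O(k)$. Finally, $\sum_t\log(m/t)\le m\log e$. The syndromes add at most $m$ bits per frame, and the hash functions are independent of the source, lists, and syndromes. This proves \eqref{eq:leak}.

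\subsection{Proof of Lemma~\ref{lem:sort} for the CS Model}
Let $(S'_j,W'_j)$ be the GS outputs, and publish $W_j=(W_j',S_j\oplus S'_j)$. The storage rate grows by $r+o(1)$, and the error probability is unchanged. The padded keys are uniform and independent of the source and all GS variables, so \eqref{eq:leak} is unchanged. The padded keys of the other enrollments are also independent of $(S_j,S_j',W'_{[J]})$. Hence
\[
H(S_j|W_{[J]})=H(S_j|W'_{[J]},S_j\oplus S_j')=H(S'_j|W'_{[J]}).
\]
This completes the proof of the lemma.\hfill\IEEEQED

\subsection{Conversion of Single-Enrollment Codes}
The case $R_s=0$ is trivial, so let $0<\epsilon<R_s/5$. Fix $j$ and omit it. Take a single-enrollment code of length $\nu$ for $(R_s,R_\ell,R_w)$. Choose its slack to be at most $\epsilon$, and small enough that Fano's inequality gives $H(S|W,Y^\nu)\le\nu\epsilon$. For $K=(S,W)$ we have
\begin{equation}
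I(K;Y^\nu)\ge H(S|W)-\nu\epsilon\ge\nu(R_s-3\epsilon).\label{eq:K1}
\end{equation}
Also $I(K;X^\nu)\le I(W;X^\nu)+H(S|W)$ and $H(K)=H(W)+H(S|W)$. The first inequality in \eqref{eq:K1} thus yields
\begin{align}
I(K;X^\nu)-I(K;Y^\nu)&\le\nu(R_\ell+2\epsilon),\label{eq:K2}\\
H(K)-I(K;Y^\nu)&\le\nu(R_w+2\epsilon).\label{eq:K3}
\end{align}

For the GS model, use $K$ as a description of $\Xt^\nu$. For the CS model, take $|\mathcal S|$ segments of length $\nu$, encode the $s$-th with the key value $s$, and concatenate the helper data. Per source symbol, this description has entropy at most $R_w+\epsilon$. Its mutual information with the decoder measurement is $I(W;Y^\nu|S)/\nu=I(K;Y^\nu)/\nu$ per symbol, and likewise for $X$.

Next choose a large length $b$, common to all enrollments. Apply the $j$-th description to some disjoint segments of $\Xt_j^b$, ignore the remaining symbols, and call the result $B_j$. This multiplies the entropy and both mutual informations per symbol by one factor in $[0,1]$, which can be set to within $O(1/b)$. By \eqref{eq:K1}--\eqref{eq:K3}, we can arrange that
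\begin{align*}
R_s-4\epsilon\le\tfrac1bI(B_j;Y_j^b)&\le R_s,\\
\tfrac1bI(B_j;X^b)&\le R_{\ell,j}+R_s+2\epsilon .
\end{align*}
Then $\frac1bH(B_j)$ is at most $R_{w,j}+R_s+2\epsilon$ for the GS model and $R_{w,j}+\epsilon$ for the CS model.

Apply Lemma~\ref{lem:sort} to independent repetitions of $(X^b,(B_j,Y_j^b)_j)$, with $r=b(R_s-5\epsilon)$ and $\eta=\epsilon$. Per original symbol, the key rate tends to $R_s-5\epsilon$. The leakage and storage rates exceed their targets by at most $8\epsilon+o(1)$. Choosing $\epsilon<\delta/9$ proves sufficiency. If all $P_j$ and all target triples are equal, the construction depends on neither $J$ nor the extension. The second statement follows after decreasing $\gamma$ to absorb the factor $b$.\hfill\IEEEQED

\section{Proof of Theorem~\ref{th:joint}}\label{sec:proof2}
Achievability follows from Lemma~\ref{lem:sort} with $B_j=\Xt_j$, $r\uparrow I(\Xt;Y)$, and $\eta\downarrow0$.

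For the converse, fix $j$ and omit it. Put $K=(S,W)$ and $U_i=(K,Y^{i-1})$, where $i$ is the time index. Then $U_i-\Xt_i-Y_i$ is a Markov chain, and \eqref{eq:K1} gives
\[
\sum_{i=1}^nI(\Xt_i;Y_i|U_i)=nI(\Xt;Y)-I(K;Y^n)\le3n\epsilon,
\]
where $\epsilon\to0$ as $\delta\to0$. Let $I(q)$ be the mutual information of $P_{Y|\Xt}$ with input distribution $q$. The rows of this channel are distinct, so $I(q)=0$ only for point masses. By compactness, for every $\xi>0$ there is a $c_\xi$ with $H(q)\le\xi+c_\xi I(q)$ for all $q$. Therefore
\[
H(\Xt^n|K,Y^n)\le\sum_{i=1}^nH(\Xt_i|U_i)\le n(\xi+3c_\xi\epsilon).
\]
With Fano's inequality, we obtain $H(\Xt_j^n|W_j,Y_j^n)\le n\epsilon'$ for all $j$, where $\epsilon'\to0$ as $\delta\to0$.

It follows that $H(\Xt_1^n|W_1)\le n(I(\Xt;Y)+\epsilon')$. The less-noisy order is preserved by memoryless products \cite{KM}. Applying it to the input distribution of $\Xt_j^n$ given $W_j$ yields, for $j\ge2$,
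\[
H(\Xt_j^n|W_j,\Xt_1^n)\le H(\Xt_j^n|W_j,Y_j^n)\le n\epsilon'.
\]
Hence
\begin{align*}
I(X^n;W_{[J]})&\ge I(X^n;\Xt^n_{[J]})-H(\Xt^n_{[J]}|W_{[J]})\\
&\ge n\big(I(X;\Xt_{[J]})-I(\Xt;Y)-J\epsilon'\big).
\end{align*}
Letting $\delta\to0$ proves \eqref{eq:joint}.\hfill\IEEEQED

\section{Proof of Theorem~\ref{th:unl}}\label{sec:proof3}
Permutations in $\Sym(n)$ act on sequences by moving coordinates. The \emph{support} of a permutation is the set of points it moves.

\subsection{Achievability}
Let the key be uniform on a coset $vG$ of a subgroup $G\le\Sym(n)$, and publish $W_j=S_j\Xt_j^n$. Then $W_j=(S_jS_1^{-1})(S_1\Xt_j^n)$. For $j\ge2$, the permutations $S_jS_1^{-1}$ are independent, uniform on $vGv^{-1}$, and independent of $S_1$. The tuple $(S_1\Xt_j^n)_{j\in[J]}$ is independent of all keys because the source is i.i.d. Thus $I(S_1;W_{[J]})=0$, and the same holds for the other keys.

For (b), divide the coordinates into triples, and let $z\in\mathbb F_3^{n/3}$ rotate the $i$-th triple by $z_i$ positions. The decoder sees $z$ through a memoryless channel whose output is a rotated $\Xt$-triple and an unrotated $Y$-triple. Random cosets of linear codes have uniform, pairwise independent codewords. They therefore achieve every rate below the uniform-input mutual information of this channel, with exponentially small error.

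If $X=\Xt=Y$ is uniform on $q$ symbols, this mutual information is $(1-q^{-2})\log3$ per triple. It is continuous in $P$, so strictly positive distributions approach $\frac13\log3$ per symbol as $q\to\infty$. Together with (a), this proves (b).

For (c), let $G$ permute $m=\lceil2^{kR_s}\rceil$ blocks of length $k$. The key rate $\log(m!)/(mk)$ tends to $R_s$. Match each $Y$-block to the published block of largest likelihood. By the Bhattacharyya bound, a given wrong block is at least as likely as the correct one with probability at most $2^{-kR_0}$. Thus $P_e\le m^22^{-kR_0}$, which is at most $n^{-c}$ for some $c>0$ and large $n=mk$.

\subsection{Converse}
Fix $0<\lambda<1$ and put $s=3\lambda^{-1}\log n$. Call a permutation \emph{small} if its support has at most $s$ points. For $G\le\Sym(n)$, let $N(G)$ be the normal subgroup generated by the small elements of $G$. The next lemma is proved in Section~\ref{sec:groups}.

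\begin{lemma}\label{lem:group}
If $n$ is sufficiently large in terms of $\lambda$, then every $G\le\Sym(n)$ satisfies
\[
\log|G:N(G)|\le n\big(\tfrac13\log3+3\lambda\big).
\]
\end{lemma}

Fix a code, and let $\Lambda(\cdot|a^n)$ be the distribution of $W$ given $\Xt^n=a^n$. Let $\mathcal I\subseteq[n]$ be the set of coordinates on which $\Lambda$ depends. Let $G$ be the group of permutations $g$ supported on $\mathcal I$ such that $\Lambda(\cdot|ga^n)=\Lambda(\cdot|a^n)$ for all $a^n$. Write $A=\Xt_1^n$, $(S,W)=(S_1,W_1)$, and $N=N(G)$.

\emph{Step 1: Some extension reveals the $G$-orbit of $A_{\mathcal I}$ with arbitrarily small error probability.}

Give each coordinate an independent tag $T$, uniform on $\{0,\ldots,M\}$, and call $(T,X,\Xt_1)$ its \emph{color}. A color sequence is \emph{good} if its tags are distinct and nonzero. This event has probability arbitrarily close to one for large $M$.

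Consider channels $Q$ from colors with nonzero tag to the alphabet of $\Xt$. Let $\mathcal Q$ be a small neighborhood of the channel $Q(\cdot|\tau,x,a)=P_{\Xt|X}(\cdot|x)$. Since $P$ is strictly positive, each $Q\in\mathcal Q$ extends to the tag zero by
\[
Q(\cdot|0,x,a)=(M+1)P_{\Xt|X}(\cdot|x)-\sum_{\tau=1}^MQ(\cdot|\tau,x,a).
\]
Drawing $\Xt_j$ from $Q$, and then $Y_j$ from $P_{Y|X\Xt}$, gives an enrollment with $P_j=P$. Given a good color sequence $c^n$, its helper data have the distribution
\[
\Lambda_{c^n}(Q)=\sum_{a^n}\Lambda(\cdot|a^n)\prod_{i=1}^nQ(a_i|c_i).
\]

There are finitely many good sequences. For each pair whose functions $\Lambda_{c^n}$ differ on $\mathcal Q$, choose a $Q\in\mathcal Q$ that separates them. Use each chosen $Q$ for many enrollments, all independent given the colors. This defines a memoryless extension of $P$. By the law of large numbers, the eavesdropper finds, with probability arbitrarily close to one, a good $\hat c^n$ such that $\Lambda_{\hat c^n}=\Lambda_{c^n}$ on $\mathcal Q$.

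These functions are polynomials, so they agree for all channels $Q$. Taking deterministic channels gives
\begin{equation}
\Lambda(\cdot|\varphi(c_1),\ldots,\varphi(c_n))=\Lambda(\cdot|\varphi(\hat c_1),\ldots,\varphi(\hat c_n))\label{eq:colors}
\end{equation}
for every map $\varphi$ from colors to symbols. The left side depends on exactly the values $\varphi(c_i)$, $i\in\mathcal I$, and the right side on exactly the values $\varphi(\hat c_i)$, $i\in\mathcal I$. So $\hat c_{\mathcal I}$ is a rearrangement of $c_{\mathcal I}$, and \eqref{eq:colors} shows that the rearrangement lies in $G$. The color $c_i$ contains $A_i$, which proves the claim.

\emph{Step 2: The key is nearly determined by $W$ and the $N$-orbit $O$ of $A_{\mathcal I}$.}

Let $\kappa(a,w)$ be a most likely key given $(A,W)=(a,w)$. Since $S$ and $\hat S$ are independent given $(A,W)$, we have $\Pr[S\ne\kappa(A,W)]\le P_e$. Define
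\[
\varepsilon(a,w)=\Pr[\hat S\ne\kappa(a,w)\mid A=a,W=w],
\]
so that $\mathbb E\,\varepsilon(A,W)\le2P_e$.

Let $\rho>0$ be the least entry of $P_{Y|\Xt}$. If the sequences $a$ and $a'$ differ in at most $s$ coordinates, then $P(y^n|a')\ge\rho^sP(y^n|a)$ for all $y^n$. If also $\kappa(a,w)\ne\kappa(a',w)$, then $\varepsilon(a',w)\ge\rho^s(1-\varepsilon(a,w))$, and hence $\varepsilon(a,w)+\varepsilon(a',w)\ge\rho^s$. Consequently,
\begin{equation}
\Pr[\kappa(A,W)\ne\kappa(A',W)]\le4\rho^{-s}P_e\label{eq:move}
\end{equation}
whenever $(A',W)$ has the distribution of $(A,W)$ and $A'$ differs from $A$ in at most $s$ coordinates. Two operations meet these conditions: applying a small element of $G$, and resampling one coordinate outside $\mathcal I$.

Every element of $N$ is a product of $n^{O(1)}$ small elements. To see this, choose a symmetric set of $t\le2\log n!$ small generators $y_i$ of $N$. By \cite[Theorem~1.2]{NS}, if a finite group has a symmetric generating set $y_1,\ldots,y_t$, then each element of its commutator subgroup is a product of $O(t^4)$ commutators of the form $[x,y_i]$. Each such commutator is a product of two small elements. Modulo the commutator subgroup, every element is a product of $t$ powers of the $y_i$, and these are small.

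Obtain $A'$ from $A$ by applying a uniform element of $N$ and resampling all coordinates outside $\mathcal I$. Applying \eqref{eq:move} to each operation in turn gives
\[
\Pr[S\ne\kappa(A',W)]\le n^{O(1)}\rho^{-s}P_e .
\]
This tends to zero because $\rho^{-s}$ is polynomial in $n$ and $P_e$ is negligible. Given $O$, the sequence $A'$ is independent of $(S,W)$. Fano's inequality and $\log|\mathcal S|=O(n)$ therefore give $H(S|W,O)=o(n)$.

\emph{Step 3: Counting.} A $G$-orbit contains at most $|G:N|$ orbits of $N$. For an extension from Step~1 with sufficiently small error probability,
\begin{align*}
H(S_1|W_{[J]})&\le H(O|W_{[J]})+H(S|W,O)\\
&\le\log|G:N|+o(n).
\end{align*}
Lemma~\ref{lem:group} and \eqref{eq:unl} give $R_s\le\frac13\log3+3\lambda$. Letting $\lambda\to0$ proves (a).\hfill\IEEEQED

\section{Proof of the Permutation Group Bound}\label{sec:groups}
Kempe, Pyber, and Shalev \cite[Theorem~A]{KPS} give the bound $|G|\le2^{10n}$ when every nonidentity element moves at least $\log n$ points. Kov\'acs and Praeger \cite{KP} bound the order of an abelian quotient of $G$ by $3^{n/3}$. Lemma~\ref{lem:group} needs the latter constant for a quotient that may be nonabelian, and we prove it directly. The use of block systems follows \cite{KPS}, and the treatment of alternating quotients is in the spirit of \cite{Babai}.

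For a $K$-invariant set $\Omega$, let $K^\Omega$ be the group induced on $\Omega$, and let $K_{(\Omega)}$ be the kernel of this action. We use the following facts.
\begin{itemize}
\item A primitive group of degree $k$ that does not contain $\Alt(k)$ has order less than $50k^{\sqrt k}$ \cite[Corollary~1.1]{Maroti}.
\item The Frattini subgroup $\Phi(K)$, the intersection of the maximal subgroups of a finite group $K$, is nilpotent. A surjective homomorphism maps it into the Frattini subgroup of the image. If $K/\Phi(K)$ is nilpotent, so is $K$ \cite[Sec.~5.2]{Robinson}.
\item The intersection of normal subgroups contains their iterated commutator.
\item For permutations $g$ and $h$, we have $|\supp[g,h]|\le3|\supp g\cap\supp h|$. If the supports meet in exactly one point, then $[g,h]$ is a $3$-cycle.
\end{itemize}

\subsection{An Inequality for Nilpotent Groups}
\begin{lemma}\label{lem:nil}
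If $E$ and $F$ are normal subgroups of a nilpotent group $K\le\Sym(b)$, then $|E||F|\le3^{2b/3}\,|[E,F]|^2$.
\end{lemma}
\begin{IEEEproof}
In a transitive nilpotent group of degree $b>1$, a point stabilizer lies in a normal subgroup $K_0$ of prime index $p$. The orbits of $K_0$ are $p$ blocks of size $d=b/p$, which the group permutes cyclically. Since $p\le2^{p-1}$, induction shows that every nilpotent group of degree $d$ has order at most $2^{d-1}$.

We prove the lemma by induction on $b$, the case $b=1$ being trivial. Assume $K=EF$ and put $C=[E,F]$. If $K$ is intransitive, take an orbit $\Omega$. Apply the induction hypothesis to $E^\Omega$ and $F^\Omega$, whose commutator is $C^\Omega$. Apply it also to $E_{(\Omega)}$ and $F_{(\Omega)}$ on the complement, whose commutator lies in $C_{(\Omega)}$. Multiplying the two bounds gives the claim.

Suppose $K$ is transitive, and let $\Delta$ be one of the $p$ blocks. By symmetry we may assume that there is an $x\in E\setminus K_0$. The number of distinct commutators $[y,x]$, $y\in F$, is the index in $F$ of the centralizer of $x$. An element of $K_0$ that commutes with $x$ is determined by its action on $\Delta$. Hence
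\begin{equation}
|F|/|C|\le|F:F\cap K_0|\,\big|(F\cap K_0)^\Delta\big|.\label{eq:cent}
\end{equation}
If $F\not\le K_0$, the right side is at most $p2^{d-1}\le p^d\le3^{b/3}$. The same bound then holds for $|E|/|C|$, and we are done.

If $F\le K_0$, then \eqref{eq:cent} gives $|F|/|C|\le|F^\Delta|$. Let $E_1$ consist of the elements of $E$ supported on $\Delta$. Then
\[
|E|\le p\,2^{(p-1)(d-1)}|E_1|\le2^{b-d}|E_1|.
\]
Both $E_1$ and $F^\Delta$ are normal in $K_0^\Delta$. The group $C$ contains $D=[E_1,F^\Delta]$ and its conjugate by $x$, and these have disjoint supports. So $|C|\ge|D|^2$, and induction gives
\[
\frac{|E||F|}{|C|^2}\le2^{b-d}\,\frac{|E_1||F^\Delta|}{|D|^2}\le2^{b-d}\,3^{2d/3}\le3^{2b/3}.
\]
\end{IEEEproof}

\subsection{Extremal Subgroups}
Put $f(K)=\log|K:N(K)|$. For $K\le\Gamma$ we have $N(K)\le K\cap N(\Gamma)$, so
\begin{equation}
f(K)\ge\log|KN(\Gamma):N(\Gamma)|\ge f(\Gamma)-\log|\Gamma:K|.\label{eq:fmono}
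\end{equation}
Let $\Psi$ be a nonnegative function on the subgroups of a group $G$, nondecreasing under inclusion. Call $\Gamma\le G$ \emph{extremal} for $\Psi$ if it has least order among the maximizers of $f-\lambda\Psi$. Then
\begin{align}
&f(G)\le f(\Gamma)+\lambda\Psi(G),\label{eq:e1}\\
&\lambda\big(\Psi(\Gamma)-\Psi(K)\big)\le\log|\Gamma:K|\quad\text{for all }K\le\Gamma,\label{eq:e2}\\
&N(\Gamma)\le\Phi(\Gamma).\label{eq:e3}
\end{align}
The first two statements follow from maximality and \eqref{eq:fmono}. If \eqref{eq:e3} failed, a maximal subgroup $K$ would satisfy $KN(\Gamma)=\Gamma$. Then $f(K)\ge f(\Gamma)$ by \eqref{eq:fmono}, and $K$ would be a smaller maximizer.

\subsection{Reduction to Bounded Orbits}
Let $o_K(x)$ be the size of the $K$-orbit of $x$. Choose $\Gamma\le G$ extremal for
\[
\Psi(K)=\sum_{x\in[n]}\Big(1-o_K(x)^{-1/2}+\mathbf 1\{o_K(x)>(\log n)^3\}\Big).
\]
By \eqref{eq:e1}, $f(G)\le f(\Gamma)+2\lambda n$. We show that the orbits of $\Gamma$ have size bounded in terms of $\lambda$.

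Partition each nontrivial orbit $\Omega$ into $k_\Omega\ge2$ blocks of size $b_\Omega$ on which $\Gamma$ induces a primitive group $Z_\Omega$. Passing to the kernel of this action reduces the contribution of $\Omega$ to $\Psi$ by at least
\[
k_\Omega\sqrt{b_\Omega}\,\big(1-k_\Omega^{-1/2}\big)\ge k_\Omega\sqrt{b_\Omega}/4 .
\]
By \eqref{eq:e2},
\begin{equation}
\lambda k_\Omega\sqrt{b_\Omega}/4\le\log|Z_\Omega|\le k_\Omega\log k_\Omega.\label{eq:blocks}
\end{equation}
Thus $b_\Omega\le(4\lambda^{-1}\log k_\Omega)^2$. By \eqref{eq:blocks} and the bound on primitive groups, there is a $d_0=d_0(\lambda)$ such that $|\Omega|>d_0$ implies $k_\Omega\ge7$ and $Z_\Omega\ge\Alt(k_\Omega)$.

It suffices to bound $k=\max_\Omega k_\Omega$. Put $\beta_0=(4\lambda^{-1}\log k)^2$, and suppose for a contradiction that $k>\max\{d_0,2\beta_0+10\}$. Let $\phi:\Gamma\to\Sym(k)$ be the block action of an orbit that attains the maximum. Its image contains $\Alt(k)$. So the image of any normal subgroup is trivial or contains $\Alt(k)$.

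\emph{Orbits that carry $\phi$}: Call an orbit $\Omega$ \emph{linked} if $\Gamma_{(\Omega)}\le\ker\phi$. Then $\phi$ factors through $\Gamma^\Omega$, so $|\Omega|\ge k>d_0$. The kernel of $\Gamma^\Omega\to Z_\Omega$ embeds in a direct power of $\Sym(b_\Omega)$. Its composition factors have order at most $b_\Omega!<k!/2$, so its image under $\phi$ is trivial. Hence $\phi$ factors through $Z_\Omega$, which is alternating or symmetric. This forces $k_\Omega=k$ and $Z_\Omega\cong\phi(\Gamma)$. Since $k\ge7$, the isomorphism comes from a relabeling of the blocks.

The union of the linked orbits therefore splits into $k$ \emph{columns}, permuted according to $\phi$. Each column has size $\beta=\sum b_\Omega$, where the sum is over the linked orbits. Applying \eqref{eq:e2} to $\ker\phi$ gives
\[
\lambda k\sqrt\beta/4\le\lambda k\sum\sqrt{b_\Omega}/4\le k\log k,
\]
so $\beta\le\beta_0$. For large $n$ we claim that
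\begin{equation}
\beta\le\lambda^{-1}\log n.\label{eq:beta}
\end{equation}
If $k\le(\log n)^3$, this follows from $\beta\le\beta_0$. Otherwise, every linked orbit has more than $(\log n)^3$ points. Under $\ker\phi$ it splits into orbits of size at most $\beta_0\le(\log n)^3$. The indicator terms in \eqref{eq:e2} then give $\lambda k\beta\le k\log k$, which implies \eqref{eq:beta}.

\emph{A small element outside $\ker\phi$}: For $I\subseteq[k]$, let $\Gamma_I$ be the subgroup supported on the columns in $I$. Each unlinked orbit satisfies $\phi(\Gamma_{(\Omega)})\ge\Alt(k)$. The iterated commutator of these kernels lies in $\Gamma_{[k]}$, and $\Alt(k)$ is perfect. Hence $\phi(\Gamma_{[k]})\ge\Alt(k)$. This is also true if all orbits are linked.

We show by downward induction that $\phi(\Gamma_I)\ge\Alt(I)$ whenever $|I|\ge\beta+5$. Suppose it holds for $I\cup\{i\}$, where $i\notin I$. The preimage of $\Alt(I)$ in $\Gamma_{I\cup\{i\}}$ acts on column $i$. The kernel of this action lies in $\Gamma_I$ and has index at most $\beta!<|\Alt(I)|$. Its image under $\phi$ is thus a nontrivial normal subgroup of the simple group $\Alt(I)$, as required.

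Choose sets $I$ and $I'$ of size $\beta+5$ that share exactly one column. Choose $g\in\Gamma_I$ and $h\in\Gamma_{I'}$ whose images both move that column. Then $\phi([g,h])$ is a $3$-cycle, and $[g,h]$ moves at most $3\beta\le s$ points. So $\phi(N(\Gamma))\ge\Alt(k)$. But $N(\Gamma)$ is nilpotent by \eqref{eq:e3}, a contradiction.

Thus the orbits $\Omega_1,\ldots,\Omega_t$ of $\Gamma$ have size at most some $d=d(\lambda)\ge2$.

\subsection{Reduction to a Nilpotent Group}
Keep these sets fixed, and choose $\Theta\le\Gamma$ extremal for
\[
\Psi(K)=\frac1{\log d}\sum_{i=1}^t\log|K^{\Omega_i}|\le n.
\]
Then $f(G)\le f(\Theta)+3\lambda n$.

Fix $i$, and call $j\ne i$ \emph{dependent} if $|\Theta^{\Omega_i\cup\Omega_j}|<|\Theta^{\Omega_i}||\Theta^{\Omega_j}|$. The subgroup $\Theta_{(\Omega_i)}$ has index at most $d!$, and passing to it at least halves the group induced on each dependent $\Omega_j$. By \eqref{eq:e2}, at most $\lambda^{-1}\log(d)\log(d!)$ indices are dependent.

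For every other $j\ne i$, the normal subgroup $\Theta_{(\Omega_j)}$ induces all of $\Theta^{\Omega_i}$ on $\Omega_i$. Let $K$ be the intersection of these subgroups, with $K=\Theta$ if there are none. Taking their iterated commutator shows that $K^{\Omega_i}$ contains a term of the lower central series of $\Theta^{\Omega_i}$. So $\Theta^{\Omega_i}/K^{\Omega_i}$ is nilpotent.

The elements of $K$ move a number of points bounded in terms of $\lambda$. For large $n$ they are small, so $K\le N(\Theta)\le\Phi(\Theta)$ and $K^{\Omega_i}\le\Phi(\Theta^{\Omega_i})$. Hence each $\Theta^{\Omega_i}$ is nilpotent, and so is $\Theta$.

\subsection{Completion of the Proof of Lemma~\ref{lem:group}}
Let $E_i\le\Theta$ be the pointwise stabilizer of $\bigcup_{j<i}\Omega_j$, and let $F_i\le\Theta$ be that of $\bigcup_{j>i}\Omega_j$. Counting in the two orders gives
\[
|\Theta|=\prod_i|E_i^{\Omega_i}|=\prod_i|F_i^{\Omega_i}|.
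\]
The group $[E_i,F_i]\le E_i\cap F_i$ is supported on $\Omega_i$, where it equals $[E_i^{\Omega_i},F_i^{\Omega_i}]$. For large $n$, the group $N(\Theta)$ therefore contains the direct product of these commutator groups. By Lemma~\ref{lem:nil},
\[
|\Theta|^2\le\prod_i3^{2|\Omega_i|/3}\,|[E_i,F_i]|^2\le3^{2n/3}|N(\Theta)|^2 .
\]
Thus $f(\Theta)\le\frac n3\log3$, and $f(G)\le n(\frac13\log3+3\lambda)$.\hfill\IEEEQED

\end{document}
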